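# Fundamental Limits of Data-Driven Kalman Filtering for Unknown Unstable Linear Systems with Low-Frequency State Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often the state of an unknown unstable linear system must be measured for a data-driven filter to track it. The system runs in open loop with white Gaussian input and Gaussian noise of known covariance. Inputs and outputs are recorded at every step, and exact state samples are taken occasionally. Let $M$ be the product of the moduli of the unstable eigenvalues. For every filter and causal sampling rule, and almost every unstable system, an average sampling frequency of at most $f$ forces a time-averaged mean-square error of at least a constant times $fM^{2/f}$. Periodic sampling with a suitable period attains this bound up to a factor independent of $f$. Without online state samples, the error is unbounded for any finite amount of pre-collected data. For sampling with period $L$, we find the optimal steady-state error covariance exactly for almost every system, and approach it arbitrarily closely with a filter that is given no model. For unstable systems and large $L$, its value just before a new sample is asymptotic to $M^{2L}$ times the covariance of the model-based smoother.

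## 1 Introduction

A Kalman filter built on the true model has bounded error for every observable system, however fast the state grows [1,2]. When the model is unknown, inputs and outputs still allow the filter to be learned up to a change of coordinates, or as an output predictor, for stable and non-explosive systems [3,4]. Estimating the physical state requires some state measurements as well, and these are usually slow or expensive.

Duan, Liu, Xing and Johansson [5] studied this situation with a pre-collected input-output trajectory and $N$ low-frequency state samples. They bounded the gap between the error covariances of their filter and the Kalman filter by $\mathcal O(N^{-1/2})$. Their analysis assumes a stable system and an online state with bounded second moment. The subsequent moving horizon estimator in [6] also assumes bounded second moments. Ye et al. [7] proved that linear regret is unavoidable without state information. For stable systems, they obtained regret of order $\sqrt T$, up to logarithms, from occasional online state queries.

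Unstable systems have mostly been studied with the regressors fully observed. Their least-squares theory goes back to [8,9], with finite-time bounds in [10,11]. It is also classical that parameter estimation contributes a non-vanishing term to the prediction error of an explosive autoregression [12,13]. The product of the unstable eigenvalues is familiar from data-rate theorems [14,15], where the model is known and a channel limits the number of bits. To our knowledge, neither line of work says how often a hidden state must be sampled when the model is unknown.

This paper answers that question, and thereby shows how far the results of [5] can be extended beyond bounded states. For the open-loop Gaussian model of Section 2, the contributions are as follows.

1. A lower bound is proved for all filters and all causal sampling rules, including event-triggered ones. For almost every unstable system, the average error at sampling frequency $f$ is at least a constant times $f(M^{2/f}-1)$ (**Theorem 1**). Hence pre-collected data alone cannot keep the error bounded (**Corollary 1**).
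2. Under periodic sampling, the optimal steady-state covariance is determined exactly for almost every system. A filter that is given no model approaches it arbitrarily closely (**Theorem 2**).
3. For unstable systems, the optimal covariance before a new sample grows as $M^{2L}$, with an explicit limiting constant. Between samples, it blows up when the period nearly aliases two unstable modes (**Theorem 3**).
4. Periodic sampling with a suitable period matches the lower bound up to a factor independent of $f$ (**Corollary 2**).

Several ideas are borrowed. The filter uses the identification step of [5], the internal model principle [16,17], and a safeguard in the spirit of Willems' fundamental lemma [18]. Lower bounds that hold outside a null set of parameters follow the tradition of [19,20].

Section 2 formulates the problem, and Section 3 designs the filter. Section 4 gives the lower bound for general sampling rules. Section 5 evaluates periodic sampling, Section 6 gives examples, and Section 7 concludes. The proofs are in Section 8.

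*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Symmetric matrices are compared in the semidefinite order. The vector $y_{[i,j]}$ stacks $y_i,\dots,y_j$. The symbol $z$ is both a complex variable and the backward shift, so $g(z)^\top y_k=\sum_j g_j^\top y_{k-j}$. The law $\mathcal{MN}(\Gamma,\Sigma,V)$ is that of $\Gamma+\Sigma^{1/2}GV^{1/2}$, where $G$ has independent standard normal entries. The symbols $O_P$ and $o_P$ denote stochastic orders. "Almost every" refers to Lebesgue measure.

## 2 Problem Formulation

### 2.1 System Model

Consider
$$
x_{k+1}=Ax_k+Bu_k+\omega_k,\qquad y_k=Cx_k+\nu_k,\qquad k\ge0, \tag{1}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. The plant $\theta=(A,B,C)$ is unknown. The following assumption is in force throughout.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\bar x_0,P_0)$, $u_k\sim\mathcal N(0,\Sigma_u)$, $\omega_k\sim\mathcal N(0,Q)$ and $\nu_k\sim\mathcal N(0,R)$ are mutually independent. Their laws are known, and their covariances are positive definite.

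Let $\Lambda$ list the eigenvalues of $A$ outside the unit circle, with multiplicity, and let $s$ be their number. Define
$$
M=\prod_{\lambda\in\Lambda}|\lambda|,\qquad \beta(z)=\prod_{\lambda\in\Lambda}(1-\lambda z),\qquad c_0=\frac1{(1+\|A\|)^2\|Q^{-1}\|+\|C\|^2\|R^{-1}\|}.
$$

A plant is called *$L$-regular* if $(C,A)$ is observable, $A$ has no eigenvalue on the unit circle, and the numbers $\lambda^L$, $\lambda\in\Lambda$, are distinct. *Regular* means 1-regular. A plant that is not $L$-regular lies in the zero set of a fixed nonzero polynomial in $\theta$. Hence almost every plant is $L$-regular for all $L$.

### 2.2 Data Collection

The pre-collected data $\mathcal D$ are an independent trajectory of (1) of any fixed finite length, with all inputs, states and outputs recorded. This is at least as informative as the low-frequency record used in [5].

Online, the state is sampled at time $k$ if $\gamma_k=1$, and not if $\gamma_k=0$. The result is available from time $k+1$. A *scheme* chooses $\gamma_k$ and the estimate $\hat x_k$ as measurable functions of
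$$
\mathcal D,\quad u_{[0,k]},\quad y_{[0,k]},\quad (\gamma_t,\gamma_tx_t)_{t<k},
$$
and an independent random seed.

Under *sampling with period $L$*, the samples are taken at times $0,L,2L,\dots$. The age of the newest available sample at time $k$ is then $\ell(k)\in\{1,\dots,L\}$, with $\ell(k)\equiv k \pmod L$.

**Motivating Example.** Take $n=p=1$, $B=0$ and $A=\lambda>1$. The outputs reveal $\lambda$ exponentially fast. They reveal $C$ only through noise statistics, which is far too slow to convert an exponentially large $y_k$ into $x_k$. A state sample at time $k$ calibrates $C$ to relative accuracy about $\lambda^{-k}$. After $L$ more steps, this calibration error produces a state error of order $\lambda^L$. The results below show that, with several unstable modes, these factors multiply.

### 2.3 Problem Statement

Let $e_k=\hat x_k-x_k$ and $P_{e,k}=\mathbb E_\theta\{e_ke_k^\top\}$. The sampling frequency and the average error of a scheme are
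$$
f=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E_\theta\gamma_k,\qquad D=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E_\theta\|e_k\|^2. \tag{2}
$$

**Problem:** Determine the best trade-off between $f$ and $D$, and the best steady-state covariance under periodic sampling.

The benchmark is the steady-state a posteriori covariance $P$ of the Kalman filter that knows $\theta$ and uses no state samples. A scheme tuned to one plant attains $P$ on that plant, so the lower bounds must allow an exceptional set.

## 3 Filter Design

Fix a period $L$, an age $\ell\in\{1,\dots,L\}$ and a vector $a\in\mathbb R^n$. Consider real vector power series $\mu(z)$, $g(z)$ and $h(z)$ satisfying
$$
(I-zA^\top)\mu(z)+C^\top g(z)+h(z)=a,\qquad h(z)=\sum_{i\ge0}h_{\ell+iL}z^{\ell+iL}. \tag{3}
$$
Suppose that polynomials $\mu,g,h$ satisfy (3) for a nominal model $(A_\sharp,B_\sharp,C_\sharp)$. When $\ell(k)=\ell$, they define the estimate
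$$
a^\top\tilde x_k=g(z)^\top y_k+h(z)^\top x_k+\mu(z)^\top B_\sharp u_{k-1}, \tag{4}
$$
which uses only available data. Applying the transpose of (3) to $x_k$ and substituting (1) gives
$$
\begin{aligned}
a^\top(x_k-\tilde x_k)={}&\mu(z)^\top\big[\omega_{k-1}+(A-A_\sharp)x_{k-1}+(B-B_\sharp)u_{k-1}\big]\\
&-g(z)^\top\big[\nu_k+(C-C_\sharp)x_k\big].
\end{aligned} \tag{5}
$$
The model errors multiply a growing state. Their effect stays bounded if the weights annihilate the unstable modes:
$$
\mu(1/\lambda)=0,\qquad g(1/\lambda)=0,\qquad \lambda\in\Lambda. \tag{6}
$$
This leads to the following problem over square-summable coefficient sequences:
$$
\min\ J(\mu,g)=\sum_{j\ge0}\big(\mu_j^\top Q\mu_j+g_j^\top Rg_j\big)\quad\text{s.t. (3) and (6)}. \tag{$\mathcal P_\ell$}
$$
Without (6), this is the usual dual form of the Kalman filtering problem with a known model.

The finite version $\mathcal P_{\ell,H}(A,C,\beta)$ minimizes $J$ subject to (3) over polynomials with $\deg\mu<H$ and $\deg g,\deg h\le H$. In it, $\mu$ and $g$ are required to be divisible by $\beta$. For a regular plant, this divisibility is equivalent to (6).

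**Lemma 1.** *Let $\theta$ be $L$-regular and $H\ge H_0:=n(L+2)$. The problems $\mathcal P_\ell$ and $\mathcal P_{\ell,H}$ have unique solutions, with values $a^\top P^\star_\ell a$ and $a^\top P_{\ell,H}a$ for symmetric matrices $P^\star_\ell$ and $P_{\ell,H}$. The solution of $\mathcal P_{\ell,H}$ exists and is continuous in a neighborhood of $(A,C,\beta)$, with the degree of $\beta$ fixed. Moreover, $P_{\ell,H}$ decreases to $P_\ell^\star$ as $H\to\infty$.*

The proof is given in Section 8.2. The next algorithm solves the finite problem with learned parameters. It does not use $\mathcal D$.

---

**Algorithm 1** (period $L$, horizon $H\ge H_0$)

Set $\hat x_k=0$ for $k<H$. For $k\ge H$, let $\ell=\ell(k)$ and do the following.

1. *Identification.* Regress $y_{[iL,iL+n]}$ on $\psi_i=(x_{iL},u_{[iL,iL+n-1]})$ over $0\le i<\lfloor(k-n)/L\rfloor$ by least squares. Call the coefficient matrix $Z_\sharp$, and put
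$$
\begin{gathered}
G_\sharp=Z_\sharp(1{:}np;\,1{:}n),\qquad C_\sharp=Z_\sharp(1{:}p;\,1{:}n),\\
[A_\sharp\ \ B_\sharp]=G_\sharp^\dagger\, Z_\sharp(p{+}1{:}np{+}p;\,1{:}n{+}m),
\end{gathered}
$$
where the ranges select rows and columns. Compute $s_\sharp$ and $\beta_\sharp$ from $A_\sharp$ as in Section 2.1.

2. *Refinement.* Consider the real polynomials $b$ of degree at most $s_\sharp$ with $b(0)=1$ whose coefficient vector is within $k^{-1/4}$ of that of $\beta_\sharp$. Let $\hat\beta$ minimize $\sum_{t=k-H+s_\sharp}^{k}\|b(z)y_t\|^2$ among them. Break ties by the distance to $\beta_\sharp$.

3. *Estimation.* Solve $\mathcal P_{\ell,H}(A_\sharp,C_\sharp,\hat\beta)$ for each coordinate vector $a$, and form $\tilde x_k$ by (4).

4. *Safeguard.* Let $\phi_t=(y_{[t-n+1,t]},u_{[t-n+1,t-1]})$ and $t_i=k-\ell-(i-1)L$ for $1\le i\le n$. Let $\alpha\in\mathbb R^n$ minimize
$$
\Big\|\phi_k-\sum_i\alpha_i\phi_{t_i}\Big\|^2+\|\alpha\|^2,
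$$
and put $\check x_k=\sum_i\alpha_ix_{t_i}$. Output $\hat x_k=\tilde x_k$ if Steps 1–3 are well defined and $\|\tilde x_k-\check x_k\|\le H$. Otherwise, output $\hat x_k=\check x_k$.

---

**Remark 1.** The accuracy $k^{-1/2}$ guaranteed by Step 1 is not enough to cancel an exponentially large state. Step 2 supplies the cancellation from the outputs. Step 4 turns convergence in probability into convergence of the error covariance.

## 4 Data Informativity Analysis

The first result limits every way of choosing and using the state samples.

**Theorem 1.** *Fix any scheme. For almost every plant with $M>1$,*
$$
D\ \ge\ n\,c_0\,f\,\big(M^{2/f}-1\big), \tag{7}
$$
*where the right side is $+\infty$ when $f=0$. Equivalently, a finite error $D$ requires $f>0$ and*
$$
f\,\ln\Big(1+\frac{D}{nc_0f}\Big)\ \ge\ 2\ln M .
$$

The proof is given in Section 8.3. It compares two amounts of information about the state coordinates. Tracking the state up to time $T$ requires about $nT\ln M$ nats, and the outputs supply almost none of them. A state sample supplies little if the filter could already predict it well. Thus the samples must be either frequent or preceded by large errors.

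Taking $\gamma_k\equiv0$ gives the data pattern of [5].

**Corollary 1.** *Consider any filter that uses only a finite pre-collected trajectory and the online inputs and outputs. For almost every plant with $M>1$, its average error is $D=\infty$.*

**Remark 2.** Corollary 1 does not contradict [5], whose assumptions exclude unstable plants in open loop. It shows that no redesign of the filter and no finite $N$ can extend the covariance bound of [5] to those plants.

## 5 Performance Evaluation

The constraint (6) was introduced as a sufficient condition for linear filters. The next theorem shows that its cost is exactly the cost of not knowing the model, among all filters.

**Theorem 2.** *Let the state be sampled with period $L$.*

*(i) Fix any filter, any $\ell\in\{1,\dots,L\}$ and any matrix $W\ge0$. For almost every plant,*
$$
\limsup_{i\to\infty}\ \mathbb E_\theta\{e_{iL+\ell}^\top We_{iL+\ell}\}\ \ge\ \operatorname{tr}(WP^\star_\ell).
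$$

*(ii) For every $L$-regular plant, Algorithm 1 satisfies*
$$
\lim_{H\to\infty}\ \limsup_{k\to\infty}\ \big\|P_{e,k}-P^\star_{\ell(k)}\big\|=0.
$$

The two parts are proved in Sections 8.4 and 8.5. To describe the size of $P^\star_\ell$, define for $|z|=1$
$$
\begin{gathered}
\Phi(z)=\big[(I-zA^\top)Q^{-1}(I-\bar zA)+C^\top R^{-1}C\big]^{-1},\\
P_{\rm sm}=\frac1{2\pi}\int_0^{2\pi}\Phi(e^{\mathrm i\vartheta})\,d\vartheta .
\end{gathered}
$$
The matrix $P_{\rm sm}$ is the steady-state covariance of the smoother that knows the model and sees all past and future outputs. Let $\lambda_*=\min_{\lambda\in\Lambda}|\lambda|$. Let $\Delta_L$ be the smallest of $1$ and the numbers $|(\lambda/\lambda')^L-1|$ for distinct $\lambda,\lambda'\in\Lambda$.

**Theorem 3.** *Let $\theta$ be $L$-regular with $M>1$.*

*(i) Just before a new sample becomes available,*
$$
c_0M^{2L}I\ \le\ P_L^\star\ \le\ M^{2L}P .
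$$

*(ii) As $L\to\infty$ through periods for which $\theta$ is $L$-regular, $M^{-2L}P^\star_L\to P_{\rm sm}$.*

*(iii) For every $\ell$,*
$$
P_\ell^\star\le4s^2(2/\Delta_L)^{2s-2}\lambda_*^{-2(L-\ell)}M^{2L}P .
$$

*(iv) For every $\ell$ and all distinct $\lambda,\lambda'\in\Lambda$,*
$$
P_\ell^\star\ \ge\ c_0(1-\lambda_*^{-L})^4\left|\frac{\lambda^\ell-\lambda'^{\,\ell}}{\lambda^{-L}-\lambda'^{-L}}\right|^2I .
$$

The proof is given in Section 8.6.

**Remark 3.** A predictor that knows the model and ignores every output has error of order $\max_\Lambda|\lambda|^{2L}$ after $L$ steps. When $s\ge2$, this is exponentially smaller than $M^{2L}$. Part (iv) also shows that the pathological sampling periods of [21] reappear here, although the outputs are measured at every step and the plant is observable.

**Corollary 2.** *Let $\theta$ be regular with $M>1$. There is a constant $c_1$, depending only on $\theta$, $Q$ and $R$, with the following property. For every $f_0\in(0,1]$, there are integers $L$ and $H$ for which Algorithm 1 has*
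$$
f\le f_0,\qquad D\le c_1f_0M^{2/f_0}.
$$

The proof is given in Section 8.7. The right side of (7) decreases in $f$. Thus Theorem 1 gives $D\ge nc_0(1-M^{-2})f_0M^{2/f_0}$ whenever $f\le f_0$, and the two bounds match up to a constant. The plant enters Corollary 2 only through the choice of $(L,H)$. There are countably many such choices, so Theorem 1 applies to all of them outside one null set.

## 6 Examples

**An exact value.** Let $A=2$, $C=Q=R=1$ and $L=\ell=2$. Without (6), the problem $\mathcal P_2$ separates into blocks of two steps and has value $3/4$. Imposing the two constraints (6) by Lagrange multipliers gives
$$
P_2^\star=\frac34+\begin{bmatrix}3/8\\7/8\end{bmatrix}^\top\left(\frac1{720}\begin{bmatrix}537&-219\\-219&193\end{bmatrix}\right)^{-1}\begin{bmatrix}3/8\\7/8\end{bmatrix}=\frac{240}{29}\approx8.28 .
$$
The model-based filter has $P=(1+\sqrt5)/4\approx0.81$ with no state samples at all.

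**Aliasing.** Let $A$ be twice the planar rotation by $\vartheta\in(0,\pi/2)$. Take $C=[1\ \ 0]$, $Q=I$, $R=1$ and $L=2$. Then $c_0=1/10$, and Theorem 3(iv) gives
$$
P_1^\star\ge\frac{I}{2\cos^2\vartheta}.
$$
This diverges as $\vartheta\to\pi/2$, although half of all states are measured exactly. The limiting pair $(C,A)$ is observable, so $P$ stays bounded.

**A reactor model.** The linearized reactor simulated in [5] has one unstable eigenvalue, approximately $1.73$. There it is run online under feedback. In open loop, the factor $M^{2L}$ is about $240$ for $L=5$ and about $3\times10^9$ for $L=20$.

## 7 Conclusion

For almost every unknown unstable plant in open loop, state samples at frequency $f$ allow an average error of order $fM^{2/f}$ and no better. Under periodic sampling, the optimal covariance solves the Kalman filtering problem with the added constraint (6). Plants with eigenvalues on the unit circle and closed-loop operation are not covered.

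## 8 Appendix

### 8.1 Preliminaries

Let $\theta$ be regular. Choose a real basis in which $A=\operatorname{diag}(A_+,A_-)$, where $A_+$ has the eigenvalues $\Lambda$. Write $v^\pm$ for the corresponding components of a vector $v$, and put
$$
\xi=x_0^++\sum_{t\ge0}A_+^{-t-1}(Bu_t+\omega_t)^+ .
$$
Then
$$
x_t=\chi_t+\zeta_t,\qquad \chi_t^+=A_+^t\xi,\qquad \chi_t^-=0, \tag{8}
$$
where $(\zeta_t)$ is a Gaussian process with bounded mean and covariance. The vector $\xi$ is nondegenerate Gaussian. Almost surely, it therefore has a nonzero component along every eigenvector of $A_+$.

Observability gives a matrix $\Xi$, depending only on $\theta$, such that
$$
x_t=\Xi\phi_t+\eta_t,\qquad t\ge n-1. \tag{9}
$$
Here $\phi_t$ is as in Algorithm 1, and $\eta_t$ is a fixed linear function of the noise on $[t-n+1,t]$.

The next lemma is a standard type of result for explosive regressors [8,9].

**Lemma 2.** *Let $\theta$ be $L$-regular, and let $\psi_i$ be either $x_{iL}$ or $(x_{iL},u_{[iL,iL+n-1]})$. Let $\Upsilon_N$ multiply the component $x^+$ by $A_+^{-NL}$ and all other components by $N^{-1/2}$. Then $\|\Upsilon_N\|=O(N^{-1/2})$, $\sum_{i<N}\mathbb E\|\Upsilon_N\psi_i\|^2=O(1)$, and*
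$$
\Upsilon_N\Big(\sum_{i<N}\psi_i\psi_i^\top\Big)\Upsilon_N^\top\to\operatorname{diag}(F,F'),\qquad F=\sum_{j\ge1}A_+^{-jL}\xi\xi^\top(A_+^{-jL})^\top,
$$
*in probability. The limit is almost surely positive definite.*

*Proof.* The two bounds and the convergence of the first block follow from (8), because $\|A_+^{-j}\|$ decays geometrically. For the same reason, $\sum_{i<N}(\mathbb E\|A_+^{-NL}x_{iL}^+\|^2)^{1/2}=O(1)$. By the Cauchy–Schwarz inequality, the off-diagonal block has expected norm $O(N^{-1/2})$.

The remaining components form an asymptotically stationary Gaussian sequence with geometrically decaying correlations, so their empirical second moment converges. The limit $F'$ is positive definite because $Q>0$, $\Sigma_u>0$, and $x_{iL}$ is independent of the inputs from time $iL$ on. Finally, $F>0$ because $A_+^{-L}$ has distinct eigenvalues and $\xi$ has a nonzero component along each eigenvector. ∎

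### 8.2 Proof of Lemma 1

Write $\mu=\beta\mu'$ and $g=\beta g'$. Consider the linear map
$$
\mathcal L_H(\mu',g',h)=\beta\big[(I-zA^\top)\mu'+C^\top g'\big]+h
$$
on the polynomials allowed in $\mathcal P_{\ell,H}$. We show that it is onto the vector polynomials of degree at most $H$.

Let $q$ be such a polynomial. Since the numbers $\lambda^{-L}$ are distinct, there is a unique $h=\sum_{i<s}h_{\ell+iL}z^{\ell+iL}$ that agrees with $q$ at all points $1/\lambda$. It is real by conjugate symmetry. Hence $q-h=\beta q'$ with $\deg q'\le H-s$. The remaining equation is
$$
\mu_j'=A^\top\mu'_{j-1}+q_j'-C^\top g_j',\qquad 0\le j\le H-s,\qquad \mu'_{-1}=\mu'_{H-s}=0 .
$$
It is solvable because $(A^\top,C^\top)$ is controllable and $H-s+1\ge n$.

The form $J$ is positive definite on $\ker\mathcal L_H$. Together with surjectivity, this makes the Lagrange system of $\mathcal P_{\ell,H}$ nonsingular. Its solution is therefore unique, linear in $a$, and continuous near $(A,C,\beta)$.

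The feasible pairs $(\mu,g)$ of $\mathcal P_\ell$ form a closed affine set in the Hilbert space with norm $J^{1/2}$. This set contains the finite feasible sets, which increase with $H$. So $\mathcal P_\ell$ has a unique solution, linear in $a$, and $P_{\ell,H}\ge P_{\ell,H+1}\ge P_\ell^\star$.

To prove convergence, take the solution of $\mathcal P_\ell$ and an index $j_0=\ell+iL$. Delete all coefficients with index at least $j_0$, and then set $h_{j_0}=A^\top\mu_{j_0-1}$. This preserves (3). As $j_0\to\infty$, the truncated pair converges in norm, so its values at the points $1/\lambda$ tend to zero.

Subtract from $\mu$ and $g$ the polynomials of degree less than $s$ that interpolate these values. Now (6) holds, and (3) fails by a polynomial of degree at most $s$ that tends to zero. Correct this defect with a fixed right inverse of $\mathcal L_{H_0}$. We obtain feasible polynomials whose cost tends to $a^\top P_\ell^\star a$. ∎

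### 8.3 Proof of Theorem 1

We write $\mathsf I$ for mutual information and $\operatorname{Ent}$ for differential entropy. We use the chain rule, the maximum entropy property of the Gaussian law, and the data processing inequality [22].

**Step 1: reduction to a change of coordinates.** Suppose that (7) fails on a set of positive measure. Then there are positive rationals $\bar f,\bar D$, an integer $T_0$, and a set $\mathcal A$ of regular plants of positive measure with the following properties. On $\mathcal A$, the two averages in (2) are at most $\bar f$ and $\bar D$ for all $T\ge T_0$, and
$$
\bar D<nc_0\bar f\,(M^{2/\bar f}-1). \tag{10}
$$

For invertible $S$, put $\theta_S=(SAS^{-1},SB,CS^{-1})$. The map $\theta\mapsto\theta_S$ is linear and invertible. By Fubini's theorem, there is a plant $\theta$ for which $\{S:\theta_S\in\mathcal A\}$ has positive measure. Choose a density point $S_0$ in this set and replace $\theta$ by $\theta_{S_0}$. Then $\theta\in\mathcal A$, and every ball around $I$ meets $\{S:\theta_S\in\mathcal A\}$ in positive measure.

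Fix a small closed ball, and let $S$ be uniform on this intersection. Run the scheme on $\theta_S$, with expectations now including $S$. The process $x_k'=S^{-1}x_k$ obeys (1) for the fixed plant $\theta$, with the same inputs and outputs and with process noise $S^{-1}\omega_k$.

Let $\mathcal F_1$ consist of the seed, $\mathcal D$, $x_0$, $u_{[0,T]}$ and $y_{[0,T]}$. Let $\mathcal F_k$ add $(\gamma_t,\gamma_tx_t)$ for $1\le t<k$. For $k\le T$, both $\gamma_k$ and $\hat x_k$ are $\mathcal F_k$-measurable.

**Step 2: information in the outputs.** Apart from the seed, $\mathcal F_1$ is a function, not depending on $S$, of
$$
(\mathcal D,x_0,u_0,y_0,x_1'),\qquad (u_t,\nu_t,S^{-1}\omega_t)_{1\le t\le T}.
$$
Given $S$, these blocks are independent nondegenerate Gaussian vectors whose parameters are continuous in $S$. Mutual information is at most the largest Kullback–Leibler divergence between two conditional laws. Hence
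$$
\mathsf I(S;\mathcal F_1)\le O(1)+\epsilon T, \tag{11}
$$
where $\epsilon$ tends to zero with the radius of the ball.

**Step 3: information in the state samples.** Let $1\le k\le T$. Condition on $S$, on $\mathcal F_1$, and on all states other than $x_k$. These determine $\mathcal F_k$. Under this conditioning, $x_k$ is Gaussian with covariance
$$
(Q^{-1}+A^\top Q^{-1}A+C^\top R^{-1}C)^{-1},
$$
evaluated at $\theta_S$. This is at least $c'I$, where $c'$ is the minimum of $c_0(\theta_S)$ over the ball.

Put $m_k=\mathbb E\{\|e_k\|^2\mid\mathcal F_k\}$. Given $\mathcal F_k$, the entropy of $x_k$ is at most $\frac n2\ln(2\pi e\,m_k/n)$. Given also $S$, it is at least $\frac n2\ln(2\pi e\,c')$. Therefore
$$
\mathsf I(S;\gamma_kx_k\mid\mathcal F_k)\le\frac n2\,\mathbb E\Big\{\gamma_k\ln\Big(1+\frac{m_k}{nc'}\Big)\Big\}.
$$
Sum over $k$ and apply Jensen's inequality. Since $v\ln(1+d/v)$ increases in both $v$ and $d$, we obtain, for $T\ge T_0$,
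$$
\mathsf I(S;\mathcal F_{T+1})\le O(1)+\epsilon T+\frac n2\,\bar fT\ln\Big(1+\frac{\bar D}{nc'\bar f}\Big). \tag{12}
$$

**Step 4: information needed for tracking.** With $\Xi$ taken from (9) for the fixed plant $\theta$, define
$$
Z=\Xi[\phi_{T-s+1},\dots,\phi_T],\qquad \hat X=[\hat x_{T-s+1},\dots,\hat x_T],\qquad V=I+ZZ^\top .
$$
Applying (9) to $x'$ gives $\mathbb E\|\hat X-SZ\|_F^2=O(T)$. Put $\hat S=\hat XZ^\top V^{-1}$. Completing the square yields
$$
\|(S-\hat S)V^{1/2}\|_F^2\le\|S\|_F^2+\|\hat X-SZ\|_F^2 .
$$
Both $\hat S$ and $V$ are $\mathcal F_{T+1}$-measurable, and the map $S\mapsto(S-\hat S)V^{1/2}$ has Jacobian $(\det V)^{n/2}$. The Gaussian entropy bound therefore gives
$$
\operatorname{Ent}(S\mid\mathcal F_{T+1})\le O(\ln T)-\frac n2\,\mathbb E\ln\det V .
$$

By (8) and (9) for $x'$, the matrix $A_+^{-T}Z^+$ converges in probability to $[A_+^{1-s}\xi,\dots,\xi]$, which is almost surely nonsingular. Moreover, $\det V\ge\det(Z^\top Z)\ge c\,(\det Z^+)^2$ for a constant $c>0$. Hence $T^{-1}\ln\det V\ge2\ln M-o_P(1)$.

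Since $\ln\det V\ge0$, it follows that $\liminf_T T^{-1}\mathbb E\ln\det V\ge2\ln M$. As $\operatorname{Ent}(S)$ is finite,
$$
\liminf_{T\to\infty}T^{-1}\,\mathsf I(S;\mathcal F_{T+1})\ge n\ln M. \tag{13}
$$

Combine (12) and (13), and shrink the ball, so that $\epsilon\to0$ and $c'\to c_0(\theta)$. This gives $2\ln M\le\bar f\ln(1+\bar D/(nc_0\bar f))$, contradicting (10). ∎

### 8.4 Proof of Theorem 2(i)

By Fubini's theorem, we may fix $B$. Put $\Sigma=\operatorname{diag}(Q,R)$, and give $\Gamma=[A^\top\ C^\top]^\top$ the prior $\mathcal{MN}(0,\Sigma,I)$, which is equivalent to Lebesgue measure. Probabilities below include this prior.

Fix $H\ge1$. Let $k\to\infty$ with $\ell(k)=\ell$, and put $t=k-H$. Let $\mathcal G_t$ consist of the seed, $\mathcal D$, all inputs, $x_{[0,t]}$ and $y_{[0,t-1]}$. We reveal $\mathcal G_t$ to the filter.

**Step 1: the conditional law of the window.** Equation (1) is a Gaussian regression of $(x_{i+1}-Bu_i,\,y_i)$ on $x_i$. We may extend $\mathcal D$ by one state so that it consists of complete regression pairs. The posterior of $\Gamma$ given $\mathcal G_t$ is then $\mathcal{MN}(\hat\Gamma,\Sigma,V_t^{-1})$, where
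$$
V_t=V_0+\sum_{i<t}x_ix_i^\top
$$
and $V_0\ge I$ depends on $\mathcal D$. Denote the blocks of $\hat\Gamma$ by $\hat A$ and $\hat C$, and define the residuals
$$
\varepsilon_i=\begin{bmatrix}\varepsilon_i^\omega\\ \varepsilon_i^\nu\end{bmatrix}=\begin{bmatrix}x_{t+i+1}-Bu_{t+i}\\y_{t+i}\end{bmatrix}-\hat\Gamma x_{t+i},\qquad \mathcal E=[\varepsilon_0,\dots,\varepsilon_H].
$$

Given $\mathcal G_t$, the map from $(x_{t+i+1},y_{t+i})_{0\le i\le H}$ to $\mathcal E$ is an affine bijection with unit Jacobian. In particular, $X=[x_t,\dots,x_{t+H}]$ is a function $X(\mathcal E)$. Integrate the transition densities against the posterior, with the value of $\mathcal E$ held fixed. The conditional density of $\mathcal E$ at a point $\mathsf E$ is then the density of
$$
\mathcal{MN}\big(0,\Sigma,I+X(\mathsf E)^\top V_t^{-1}X(\mathsf E)\big) \tag{14}
$$
evaluated at $\mathsf E$.

**Step 2: the Gaussian limit.** Apply Lemma 2 with period one, conditionally on $\theta$. Since $\Upsilon_tA^jx_t\to(A_+^j\xi,0)$, we have, in probability,
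$$
V_t^{-1}\to0,\qquad (A^ix_t)^\top V_t^{-1}A^jx_t\to\mathcal K_{ij}:=(A_+^i\xi)^\top F^{-1}A_+^j\xi,\qquad 0\le i,j\le H.
$$
Scale the eigenvectors of $A_+$ so that their sum is $\xi$. In this basis, $F$ becomes the positive definite matrix with entries $1/(\lambda\bar\lambda'-1)$. Thus $\mathcal K$ does not depend on $\xi$. Also, for some $\kappa>0$ independent of $H$,
$$
v^\top\mathcal Kv\ge\kappa\sum_{\lambda\in\Lambda}\Big|\sum_{i=0}^Hv_i\lambda^i\Big|^2,\qquad v\in\mathbb R^{H+1}. \tag{15}
$$

The matrix $\Sigma^{-1/2}(\Gamma-\hat\Gamma)V_t^{1/2}$ has independent standard normal entries. Hence $\hat\Gamma\to\Gamma$ in probability, and $(\hat A-A)A^ix_t=O_P(1)$. It follows that
$$
\hat A^jx_t-A^jx_t=\sum_{i<j}\hat A^{j-1-i}(\hat A-A)A^ix_t=O_P(1).
$$
Consequently, column $j$ of $X(\mathsf E)$ is $A^jx_t+O_P(1)$, uniformly for bounded $\mathsf E$. So $X(\mathsf E)^\top V_t^{-1}X(\mathsf E)\to\mathcal K$ in probability, uniformly for bounded $\mathsf E$.

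Apply Scheffé's lemma to (14) along almost surely convergent subsequences. The total variation distance between the conditional law of $\mathcal E$ and $\mathcal{MN}(0,\Sigma,I+\mathcal K)$ tends to zero in probability.

**Step 3: the risk in the limit.** Put $\delta_0=0$ and $\delta_{i+1}=\hat A\delta_i+\varepsilon_i^\omega$. Then $x_{t+i}-\delta_i$ is $\mathcal G_t$-measurable. Given $\mathcal G_t$, the filter must estimate $\delta_H$ from
$$
\hat C\delta_i+\varepsilon_i^\nu\quad(0\le i\le H),\qquad \delta_{H-j}\quad(j=\ell,\ell+L,\dots;\ j<H).
$$
Under the limiting law, these observations are jointly Gaussian with $\delta_H$ and have nonsingular covariance. The conditional covariance of $\delta_H$ is therefore continuous in $\hat\Gamma$. Let $\Pi_H(\theta)$ be its value at $\hat\Gamma=\Gamma$.

Fix $\tau>0$. Define the bounded loss $\mathsf l_k=\min\{e_k^\top We_k,\tau\}$, and let $\rho(\theta)$ be the mean of $\min\{v^\top Wv,\tau\}$ for $v\sim\mathcal N(0,\Pi_H(\theta))$. Anderson's inequality [23] states that shifting a centered Gaussian law cannot increase the mass of a symmetric convex set. Thus the conditional mean minimizes this loss in the limiting model. By Step 2,
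$$
\mathbb E\{\mathsf l_k\mid\mathcal G_t\}\ge\rho(\theta)-o_P(1).
$$

Let $\mathcal A$ be any Borel set of plants. Since $\hat\Gamma\to\Gamma$, Lévy's theorem gives $\mathbb P(\theta\in\mathcal A\mid\mathcal G_t)\to\mathbf 1_{\mathcal A}$ in $L^1$. The loss is bounded, so
$$
\mathbb E\{\mathbf 1_{\mathcal A}\mathsf l_k\}=\mathbb E\big\{\mathbb P(\theta\in\mathcal A\mid\mathcal G_t)\,\mathbb E\{\mathsf l_k\mid\mathcal G_t\}\big\}+o(1)\ge\mathbb E\{\mathbf 1_{\mathcal A}\rho\}-o(1).
$$
By the reverse Fatou lemma and the arbitrariness of $\mathcal A$, we get $\limsup_k\mathbb E_\theta\mathsf l_k\ge\rho(\theta)$ almost everywhere. Letting $\tau\to\infty$ through the integers gives, for almost every $\theta$ and all $H$,
$$
\limsup_k\mathbb E_\theta\{e_k^\top We_k\}\ge\operatorname{tr}(W\Pi_H(\theta)). \tag{16}
$$

**Step 4: long windows.** Fix an $L$-regular $\theta$ and a vector $a$. In the limiting model with $\hat\Gamma=\Gamma$, let $g_j$ and $h_j$ be the weights at lag $j$ of the best linear estimate of $a^\top\delta_H$. Define $\mu_0,\dots,\mu_{H-1}$ by the coefficients of $z^0,\dots,z^{H-1}$ in (3). Since $\delta_0=0$, the estimation error is
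$$
\sum_{j<H}\mu_j^\top\varepsilon^\omega_{H-1-j}-\sum_{j\le H}g_j^\top\varepsilon^\nu_{H-j}.
$$
The rows of $\Sigma^{-1/2}\mathcal E$ are independent with covariance $I+\mathcal K$. Hence (15) gives
$$
a^\top\Pi_Ha\ge J(\mu,g)+\kappa\sum_{\lambda\in\Lambda}|\lambda|^{2H-2}\Big(\|Q^{1/2}\mu(1/\lambda)\|^2+\|R^{1/2}g(1/\lambda)\|^2\Big).
$$

Consider any subsequence along which the left side is bounded. The pairs $(\mu,g)$ are bounded in $\ell^2$, and their values at each $1/\lambda$ tend to zero. A weak limit satisfies (3) coefficient by coefficient. It also satisfies (6), because evaluation at $1/\lambda$ is a bounded linear functional on $\ell^2$.

Weak lower semicontinuity of $J$ now gives $\liminf_Ha^\top\Pi_Ha\ge a^\top P_\ell^\star a$. Write $W$ as a sum of matrices $aa^\top$ and use (16). ∎

### 8.5 Proof of Theorem 2(ii)

Fix $H\ge H_0$ and an age $\ell$.

**Step 1: identification.** Write $y_{[iL,iL+n]}=Z\psi_i+\Omega_i$, where $Z$ is the true coefficient matrix. The vector $\Omega_i$ is a fixed linear function of the noise on $[iL,iL+n]$. It is independent of $\psi_i$, and jointly also of all $(\psi_{i'},\Omega_{i'})$ with $i'<i-n$. Let $N=\lfloor(k-n)/L\rfloor$. Terms more than $n$ indices apart are uncorrelated, so Lemma 2 gives
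$$
\mathbb E\Big\|\sum_{i<N}\Omega_i(\Upsilon_N\psi_i)^\top\Big\|_F^2=O(1).
$$
Using Lemma 2 again,
$$
Z_\sharp-Z=\Big(\sum_{i<N}\Omega_i(\Upsilon_N\psi_i)^\top\Big)\Big(\Upsilon_N\sum_{i<N}\psi_i\psi_i^\top\Upsilon_N^\top\Big)^{-1}\Upsilon_N=O_P(k^{-1/2}).
$$

At $Z_\sharp=Z$, the matrix $G_\sharp$ is the observability matrix, and the formulas in Algorithm 1 return $\theta$. These formulas are smooth near $Z$, and $\beta$ depends smoothly on $A$ near a regular plant. Thus the errors in $A_\sharp,B_\sharp,C_\sharp$ and $\beta_\sharp$ are $O_P(k^{-1/2})$. With probability tending to one, $s_\sharp=s$ and $\beta$ is admissible in the refinement step. Also, $\hat\beta\to\beta$ in probability.

**Step 2: cancellation.** Since $\beta(z)\chi_t=0$, equation (8) gives $\beta(z)y_t=O_P(1)$. By the minimizing property of $\hat\beta$,
$$
\hat\beta(z)y_t=O_P(1),\qquad k-H+s\le t\le k.
$$
Hold $\hat\beta$ at its value at time $k$. The sequence $\hat\beta(z)x_t$ obeys (1) with the input, noises and output all filtered by $\hat\beta$. These filtered signals are $O_P(1)$ on the window, which contains at least $n$ points. Observability then gives $\hat\beta(z)x_t=O_P(1)$ on the same window.

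The computed weights have the form $\hat\beta\mu'$ and $\hat\beta g'$, and by Lemma 1 they converge to those of the true plant. In (5), each model-error term is therefore $o_P(1)$ times $O_P(1)$. Hence
$$
x_k-\tilde x_k=d_k+o_k,\qquad d_k\sim\mathcal N(0,P_{\ell,H}),\qquad o_k=o_P(1), \tag{17}
$$
where $d_k$ is the noise term of (5) with the true weights. When $\tilde x_k$ is undefined, set it equal to $\check x_k$. This event has probability tending to zero, so (17) is unaffected.

**Step 3: moments.** Let $v_k$ be the minimum in the safeguard step. By (9),
$$
\|x_k-\check x_k\|\le\|\eta_k\|+\sqrt{v_k}\,\Big(\|\Xi\|+\sum_i\|\eta_{t_i}\|\Big).
$$
By $L$-regularity, there is a fixed real $\alpha^*$ with $\sum_i\alpha_i^*\lambda^{-\ell-(i-1)L}=1$ for all $\lambda\in\Lambda$. This choice cancels $\chi$ in $\phi_k-\sum_i\alpha_i^*\phi_{t_i}$. What remains is a Gaussian vector with bounded mean and covariance. So every moment of $v_k$, and hence of $x_k-\check x_k$, is bounded in $k$.

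Put $w_k=x_k-\check x_k-d_k$. Since $P_{\ell,H}\le P_{\ell,H_0}$, we have $\mathbb E\|w_k\|^4\le c$ with $c$ independent of $k$ and $H$. Note that $\tilde x_k-\check x_k=w_k-o_k$. There are two cases.

- If $\tilde x_k$ is accepted, then $x_k-\hat x_k-d_k=o_k$, and $\|o_k\|\le\|w_k\|+H$.
- If it is rejected, then $x_k-\hat x_k-d_k=w_k$, and either $\|o_k\|>1$ or $\|w_k\|>H-1$.

Uniform integrability and Markov's inequality give
$$
\limsup_k\mathbb E\|x_k-\hat x_k-d_k\|^2\le\frac c{(H-1)^2}.
$$
Thus $\limsup_k\|P_{e,k}-P_{\ell(k),H}\|=O(1/H)$, and Lemma 1 completes the proof. ∎

### 8.6 Proof of Theorem 3

Let $\langle\cdot\rangle$ denote the average over the unit circle. For a feasible triple, put $r=a-h=(I-zA^\top)\mu+C^\top g$. By (6), $r(1/\lambda)=0$ for all $\lambda\in\Lambda$. Minimizing pointwise on the circle and using Parseval's identity gives
$$
J(\mu,g)\ge\langle r^*\Phi r\rangle\ge c_0\langle\|r\|^2\rangle. \tag{18}
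$$
The pointwise minimizer is $\mu=Q^{-1}(I-\bar zA)\Phi r$, $g=R^{-1}C\Phi r$.

For upper bounds, let $K$ be the steady-state Kalman gain, and define
$$
a_j=\big(A^\top(I-KC)^\top\big)^ja,\qquad \mu_j^\circ=(I-KC)^\top a_j,\qquad g_j^\circ=K^\top a_j .
$$
Then $(I-zA^\top)\mu^\circ+C^\top g^\circ=a$ and $J(\mu^\circ,g^\circ)=a^\top Pa$. Let $b$ be a bounded analytic scalar function on the disk with real coefficients. Suppose that $b$ vanishes at every $1/\lambda$, and that $1-b$ contains only the powers $z^{\ell+iL}$. Then $(b\mu^\circ,\,bg^\circ,\,(1-b)a)$ is feasible, so
$$
P_\ell^\star\le\sup_{|z|=1}|b(z)|^2\,P. \tag{19}
$$

**Part (i).** Define
$$
b_L(z)=\prod_{\lambda\in\Lambda}\frac{1-\lambda^Lz^L}{1-\bar\lambda^{-L}z^L}.
$$
Then $b_L(0)=1$ and $|b_L|=M^L$ on the circle. Taking $b=b_L$ in (19) gives the upper bound.

For $\ell=L$, the series $r$ is a function of $z^L$. It therefore vanishes at all zeros of $b_L$, which are simple. So $r/b_L$ is a square-summable power series with constant term $a$. For every constant matrix $W\ge0$, it follows that
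$$
\langle r^*Wr\rangle\ge M^{2L}a^\top Wa. \tag{20}
$$
Taking $W=I$ and using (18) gives the lower bound.

**Part (ii).** Since $r$ is a function of $z^L$, we may replace $\Phi(z)$ in (18) by $L^{-1}\sum_{j<L}\Phi(ze^{2\pi\mathrm ij/L})$. These Riemann sums converge uniformly to $P_{\rm sm}>0$. By (20),
$$
P_L^\star\ge(1-o(1))M^{2L}P_{\rm sm}.
$$

For the reverse inequality, controllability of $(A^\top,C^\top)$ gives real polynomial matrices $\mathsf X,\mathsf Y$ with $(I-zA^\top)\mathsf X+C^\top\mathsf Y=I$. The pointwise minimizer for $r\equiv a$ is continuous, has real Fourier coefficients, and has cost $a^\top P_{\rm sm}a$. Approximate it uniformly by trigonometric polynomials. Correct the small defect in the constraint using $\mathsf X$ and $\mathsf Y$, and multiply by a power of $z$. For any $\epsilon>0$, this yields an integer $d$ and real polynomials $\mu^1,g^1$ with
$$
(I-zA^\top)\mu^1+C^\top g^1=z^da,\qquad J(\mu^1,g^1)\le a^\top P_{\rm sm}a+\epsilon .
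$$

Put $b(z)=\prod_\lambda(1-\lambda^Lz^L)$, and split
$$
\frac{b}{\beta}=\prod_\lambda\sum_{j<L}(\lambda z)^j=q_1+z^dq_2,\qquad\deg q_1<d .
$$
For $L\ge d$, the polynomial $q_1$ does not depend on $L$. The pair
$$
(\mu,g)=\beta q_1\,(\mathsf Xa,\mathsf Ya)+\beta q_2\,(\mu^1,g^1)
$$
is feasible for $\mathcal P_L$, with $h=(1-b)a$. Its first term is independent of $L$. On the circle,
$$
|\beta q_2|\le\prod_\lambda(1+|\lambda|^L)+O(1)=(1+o(1))M^L .
$$
Therefore $\limsup_L M^{-2L}a^\top P_L^\star a\le a^\top P_{\rm sm}a+\epsilon$. Since $a$ and $\epsilon$ are arbitrary, part (ii) follows.

**Part (iii).** Take $b(z)=1-z^\ell\pi(z^L)$, where
$$
\pi(w)=\sum_{\lambda\in\Lambda}\lambda^\ell\prod_{\lambda'\ne\lambda}\frac{w-\lambda'^{-L}}{\lambda^{-L}-\lambda'^{-L}} .
$$
Then $b(1/\lambda)=0$. For $|w|=1$, each fraction has modulus at most $2|\lambda'|^L/\Delta_L$. Hence
$$
|\pi(w)|\le s(2/\Delta_L)^{s-1}M^L\lambda_*^{\ell-L}.
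$$
The right side is at least one, so $|b|$ is at most twice this quantity. Now apply (19).

**Part (iv).** Write $h(z)=z^\ell\tilde h(z^L)$. Since $r(1/\lambda)=0$, we have $\tilde h(\lambda^{-L})=\lambda^\ell a$, and likewise for $\lambda'$. Moreover,
$$
|\lambda^{-iL}-\lambda'^{-iL}|\le i\,\lambda_*^{-(i-1)L}\,|\lambda^{-L}-\lambda'^{-L}| .
$$
Each coefficient of $\tilde h$ has norm at most $\langle\|r\|^2\rangle^{1/2}$. Summing over $i$ gives
$$
|\lambda^\ell-\lambda'^{\,\ell}|\,\|a\|\le\frac{|\lambda^{-L}-\lambda'^{-L}|}{(1-\lambda_*^{-L})^2}\,\langle\|r\|^2\rangle^{1/2}.
$$
Combining this with (18) proves part (iv). ∎

### 8.7 Proof of Corollary 2

We first show that the periods with $\Delta_L\ge\Delta:=\frac12\Delta_1'$ have bounded gaps. Here $\Delta_1'>0$ is the minimum of $\Delta_1$ and the nonzero numbers $\big||\varsigma|-1\big|$, where $\varsigma=\lambda/\lambda'$ ranges over the ratios of distinct unstable eigenvalues.

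If $|\varsigma|\ne1$, then $|\varsigma^L-1|\ge\big||\varsigma|-1\big|\ge\Delta$ for every $L\ge1$.

Consider next the ratios of modulus one. The set of vectors $(\varsigma^j)_\varsigma$, $j\ge0$, is totally bounded. So there is an integer $j_0$ such that every $i\ge j_0$ has some $0\le j\le j_0$ with $|\varsigma^{i-j}-1|\le\Delta$ for all these ratios. For $L=i-j+1$, we get $|\varsigma^L-1|\ge|\varsigma-1|-\Delta\ge\Delta$.

Hence we may choose $L$ with $1/f_0\le L\le1/f_0+j_0+2$ and $\Delta_L\ge\Delta$. The plant is then $L$-regular, and $f=1/L\le f_0$. By Theorem 2(ii), a sufficiently large $H$ gives
$$
D\le\frac2L\sum_{\ell=1}^L\operatorname{tr}P_\ell^\star .
$$
By Theorem 3(iii), the sum is bounded by a geometric series, so $D\le cM^{2L}/L$ with $c$ independent of $L$. Thus $D\le cM^{2j_0+4}f_0M^{2/f_0}$. ∎
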